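# STRENGTH, SKEWNESS AND THE BIAS OF RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forest acts on the regression function through a kernel. Breiman conjectured that letting the labels guide the splits skews this kernel and offsets the bias at curved boundaries. He also asked whether trees could be grown so that the kernel reproduces its target. We find the kernel, to second order, for a family of forests running from label-blind splitting to Extra-Trees. In Extra-Trees the skewness is exactly twice what is needed to cancel the curvature term, so that term changes sign. At half the strength, with a matched stopping rule, the whole second order bias cancels. The results concern smooth targets, under a condition excluding tied scores, at interior points where no partial derivative vanishes. They hold for finite training sets without sample splitting. The half-strength forest only averages responses in its terminal nodes, yet it converges polynomially faster than $n^{-2/(D+4)}$, the limit for label-blind averaging in $D$ dimensions.

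## 1 Introduction

Breiman[2000] studied random forests at infinite sample size and saw that they are kernel methods. He computed a kernel for splits that ignore the labels, and observed that a symmetric kernel misplaces curved class boundaries. He then left three questions.

i) What is the kernel when the splits have "strength", that is, when they favor purer nodes?

ii) Does strength appear as skewness of the kernel, and does this skewness remove the curvature bias?

iii) Can a tree construction produce a "perfect kernel", one that reproduces the true margin?

For smooth problems and the forests defined below, we answer all three to the order at which the bias first appears.

### 1.1 What Is Known

Label-blind forests are well understood. Scornet[2016] gives kernels for several of them. Arlot and Genuer[2014] showed that a forest can have bias of smaller order than its trees. Mondrian forests attain the minimax rate for twice differentiable functions (Mourtada et al.[2020]), and their exact bias is known (Cattaneo et al.[2023]). For uniform inputs its leading term is a Laplacian. The latter authors remove it by combining several forests with signed coefficients.

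When the splits depend on the labels, there are consistency theorems, error bounds and limit theorems (Scornet et al.[2015], Wager and Athey[2018], Chi et al.[2022]). Mei et al.[2024] expand the error in terms of the random partitions. Lin and Jeon[2006] argued that terminal nodes should be short in the directions in which the target changes fast. These results do not identify the second order bias. The difficulty is that the skewness is a small difference between larger quantities, and every cut from the root down contributes to it.

Two ideas from kernel smoothing have counterparts here. Kernels of varying width are known to act like diffusions with drift (Ting et al.[2010]). Abramson[1982] found that a square root law for the bandwidth cancels the second order bias of a density estimate. In both cases the width is prescribed. In a forest it has to emerge from the splitting.

## 2 Assumptions and Outline of Results

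### 2.1 Framework

The input $X$ has distribution $P$, with a positive $C^3$ density $p$ on $[0,1]^D$, $D\ge2$. The response satisfies $|Y|\le1$, and $f(x)=E(Y|X=x)$ is $C^3$. If $Y=\pm1$, then $f$ is the true margin. Write $a_j=\partial_jf$.

A node is a box $R$ with sides $d_1,\dots,d_D$ and volume $|R|$. The $P$-average of a function $\varphi$ over $R$ is $\varphi_R$. Cutting side $j$ at the fraction $u$ of its length gives boxes $R^-$ and $R^+$. Put $\pi=P(R^-)/P(R)$. Fix a *strength* $s\in[0,1]$ and define the slope and the score of the cut by

$$A_j(R,u)=\frac{2(f_{R^+}-f_{R^-})}{d_j},\qquad \Delta_j(R,u)=\pi(1-\pi)\,d_j^2\,|A_j(R,u)|^{2s}.$$

**Splitting Rule** *Draw independent uniform $U_1,\dots,U_D$. Of the $D$ candidate cuts $(j,U_j)$, make the one with the largest score.*

For $s=0$ the labels play no part. For $s=1$ the score is four times the decrease in variance. This is the Extra-Trees rule of Geurts et al.[2006] with every variable a candidate, their default for regression. For two classes it is the Gini criterion.

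**Stopping Rule** *Given a small $h>0$, split $R$ if and only if $|R|\,\mu(R)\ge h^D$.*

We use two choices of $\mu$. The *size rule* has $\mu(R)=P(R)/|R|$, and is the usual limit on node size. The *matched rule* has

$$\mu(R)=\big(P(R)/|R|\big)^{D/2}\prod_j|A_j(R,\tfrac12)|^{1/2},$$

truncated to a fixed interval $[\mu_0,1/\mu_0]$. In both cases $\mu(R)$ has a limit $\mu(x)$ as $R$ shrinks to $x$.

Call $x$ *regular* if it is interior to the cube and every $a_j(x)\ne0$. For the matched rule, also require $\mu_0<\mu(x)<1/\mu_0$. Throughout, $\mathcal X$ is a compact set of regular points.

Let $R_x$ be the terminal node containing $x$. The forest averages its trees:

$$F(x)=Ef_{R_x}=\int k(x,z)f(z)P(dz),\qquad k(x,z)=E\,\frac{I(z\in R_x)}{P(R_x)}.$$

Thus $k$ is Breiman's kernel $K(x,z)=\Pr(z\in R_x)$ with each node normalized by its mass.

Greedy trees need some nondegeneracy. If $p=1$, $s>0$ and $f=(x_1-\frac12)(x_2-\frac12)+x_3/2$, only $x_3$ is ever split. We assume throughout that no score piles up at one value.

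**Condition A** *There are $C,\gamma,\nu>0$ such that $\Pr(\Delta_j(R,U_j)\in J)\le C(|J|/d_j^{\nu})^\gamma$ for every box $R$, every $j$ and every interval $J$.*

**Proposition 1** *Let $f,p$ be analytic on the closed cube and $s$ rational. Suppose that $E(Y|X_j=t,\,X_{-j}\in B)$ is nonconstant in $t$, for every $j$ and every box $B$ in the other variables, degenerate boxes included. Then Condition A holds.*

Proof: See Appendix V.

Among analytic models this covers the following.

- Independent inputs, with $f$ strictly monotone in each variable, or additive with nonconstant terms.
- Two classes, with inputs independent within each class and each input's law differing between the classes.
- Uniform inputs, with $f$ any polynomial plus $\epsilon\sum x_j^N$, where $\epsilon\neq0$ and $N$ exceeds the degree.

### 2.2 Non-Technical Outline

Section 3 shows that a terminal node has a universal random shape, stretched along each axis by a factor that depends on the gradient of $f$. The kernel is skewed because the stretching varies from place to place. Section 4 computes the effect at a curved boundary. Section 5 chooses the strength and the stopping rule so that the effects of skewness and spread cancel. Section 6 carries the results over to finite training sets. The longer proofs are in the appendices.

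## 3 The Kernel When Strength Is Applied

Let $\bar a$ be the geometric mean of $|a_1|,\dots,|a_D|$. At regular points define

$$w_j=\mu^{-1/D}\big(\bar a/|a_j|\big)^s,\qquad \mathcal A\varphi=\frac1p\sum_j\partial_j\big(p\,w_j^2\,\partial_j\varphi\big).$$

Multiplication and division by $w$ are coordinatewise.

**Theorem 1** *There is a law $\Lambda$ on boxes containing the origin, depending only on $D$ and invariant under permutations and reflections of the coordinates, with the following properties. Let $\kappa\in(0,\infty)$ be one twelfth of the mean squared length of a side under $\Lambda$. For some $\alpha>0$, uniformly over $x\in\mathcal X$ as $h\to0$:*

*i) The law of $(R_x-x)/(hw(x))$ is within $O(h^\alpha)$ of $\Lambda$ in total variation.*

*ii) For every $C^3$ function $\varphi$,*

$$\int k(x,z)\varphi(z)P(dz)=\varphi(x)+\kappa h^2\mathcal A\varphi(x)+O(h^{2+\alpha}).$$

*In particular,*

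$$F(x)-f(x)=\frac{\kappa h^2}{p}\sum_j\partial_j\big(p\,w_j^2\,a_j\big)+O(h^{2+\alpha}).\tag{1}$$

The proof is in Appendices I–III.

By i), $K(x,x+hw(x)y)$ tends to a symmetric function of $y$ that is the same for every $f$ and every strength. Also by i), a single tree errs by order $h$. The asymmetry of the kernel appears one order later. We measure it by the first moment.

**Corollary 1** *Up to $O(h^{2+\alpha})$, the second moments of $z-x$ under $k(x,z)P(dz)$ are $2\kappa h^2w_j^2\delta_{ij}$, and the first moments are $\kappa h^2p^{-1}\partial_j(pw_j^2)$. Under the size rule the first moments are*

$$\kappa h^2w_j^2\Big[\Big(1-\frac2D\Big)\partial_j\log p+2s\,\partial_j\log\frac{\bar a}{|a_j|}\Big].\tag{2}$$

Proof: Take $\varphi$ linear and quadratic in Theorem 1. Under the size rule $\mu=p$. ∎

So for uniform inputs, the ratio of skewness to spread is exactly proportional to the strength. This gives Breiman's conjecture a precise form.

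## 4 Full Strength Reverses the Curvature Bias

Fix a regular $x$ and use the coordinates $y=(z-x)/w(x)$, in which the kernel has the same spread in all directions. In these coordinates let $\mathbf n=\nabla f/|\nabla f|$. Write the Laplacian of $f$ as $f_{\rm nor}+f_{\rm tan}$, where $f_{\rm nor}$ is the second derivative in the direction $\mathbf n$. Then $f_{\rm tan}=|\nabla f|\operatorname{div}\mathbf n$ is the gradient length times the sum of the principal curvatures of the level surface.

**Corollary 2** *Under the size rule, in these coordinates,*

$$\mathcal Af=f_{\rm nor}+f_{\rm tan}+(1-2/D)\,\nabla f\cdot\nabla\log p\qquad\text{if }s=0,$$

$$\mathcal Af=f_{\rm nor}-f_{\rm tan}+(1-2/D)\,\nabla f\cdot\nabla\log p\qquad\text{if }s=1.$$

Proof: The spread contributes $\sum w_j^2\partial_j^2f=f_{\rm nor}+f_{\rm tan}$. By (2), the skewness contributes the term in $p$ and

$$2s\sum_jw_j^2\Big[\frac1D\sum_i\frac{a_j}{a_i}\,\partial_i\partial_jf-\partial_j^2f\Big].$$

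If $s=1$, the numbers $w_j|a_j|$ are all equal. Hence $\mathbf n_j=\operatorname{sgn}(a_j)/\sqrt D$ and $w_j^2a_j/a_i=D\,\mathbf n_i\mathbf n_jw_iw_j$. The display becomes $2f_{\rm nor}-2(f_{\rm nor}+f_{\rm tan})=-2f_{\rm tan}$. ∎

The skewness acts in the direction Breiman expected, and with twice the size needed.

To illustrate, take $p=1$ and $f=c(r^2-|x-x_0|^2)$, so that class $+1$ occupies a ball. For $s=0$, $\mathcal Af=-2cD$, and the forest pulls the boundary inward. For $s=1$,

$$\mathcal Af=2c(1-2/D)\sum_j w_j^2.$$

At regular points, Extra-Trees has no second order bias on a circle, and pushes a sphere *outward* in three or more dimensions.

In the plane, for $s=1$ and any $p$, formula (1) reduces to

$$\mathcal Af=2\operatorname{sgn}(a_1a_2)\,\partial_1\partial_2f/p.$$

If the two inputs are independent within each class, $f$ is the hyperbolic tangent of an additive function. Then $\mathcal Af$ vanishes at the regular points of the class boundary. This includes Breiman's example of two centered Gaussians.

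## 5 A Kernel That Is Perfect to Second Order

The *matched forest* uses $s=\frac12$ and the matched stopping rule.

**Theorem 2** *For the matched forest, $F(x)=f(x)+O(h^{2+\alpha})$ uniformly on $\mathcal X$.*

Proof: Here $\mu=(p\bar a)^{D/2}$, so $w_j^2=1/(p|a_j|)$. Thus $pw_j^2a_j=\operatorname{sgn}a_j$ is locally constant, and the sum in (1) is zero. ∎

The kernel is nonnegative and has spread of order $h$. Still, the bias from curvature, the bias in the normal direction and the bias from the input density all cancel. The rule uses only averages over the current node and its two parts.

The restriction to regular points cannot be dropped. Each tree is an orthogonal projection, so

$$\int f(f-F)\,dP=E\int(f(x)-f_{R_x})^2P(dx).$$

By Theorem 1 i) the right side is at least of order $h^2$. Some bias must remain, and the matched forest moves it out of the regular set.

## 6 Finite Training Sets

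Given $n$ independent observations, replace $P$ by the empirical distribution and averages of $f$ by averages of $Y$. Draw each candidate cut uniformly between the smallest and largest values of its variable in the node. Break ties in any way, set a slope to zero if one part is empty, and do not split a node with fewer than two points. Each terminal node predicts its mean response.

Let $F_n$ be the average of these trees over the random cuts. The same data choose the splits and give the predictions. With $s=1$ and the size rule, this is Extra-Trees with minimum node size $nh^D$ for splitting.

**Theorem 3** *There is an $\alpha>0$ such that for each $\iota>0$ the following holds with some constant $C$. If $h$ is small and $\xi=\sqrt{\log n/(nh^D)}\le h^2$, then with probability at least $1-1/n$,*

$$\sup_{x\in\mathcal X}\big|F_n(x)-f(x)-\kappa h^2\mathcal Af(x)\big|\le C\big(h^{2+\alpha}+\xi h^{-\iota}\big).$$

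Proof: See Appendix IV.

**Corollary 3** *Let $0<\delta\le\alpha$ and $h=n^{-1/(D+4+2\delta)}$. Then $(F_n-f)/h^2\to\kappa\mathcal Af$ in probability, uniformly on $\mathcal X$. For the matched forest, with probability at least $1-1/n$,*

$$\sup_{\mathcal X}|F_n-f|\le n^{-\frac{2+\delta}{D+4+2\delta}+o(1)}.$$

Proof: Here $\xi=h^{2+\delta}\sqrt{\log n}$. ∎

This exponent exceeds $2/(D+4)$. The familiar saturation argument shows that label-blind averaging cannot achieve it.

**Proposition 2** *Let $p=1$, $Y=\pm1$, and $x$ be interior. Put*

$$f_0(z)=\frac1{4D}\sum_j(z_j-x_j),\qquad f_1(z)=f_0(z)+\frac{|z-x|^2}{4D}.$$

*Let $\omega_i\ge0$ sum to one and depend only on the inputs. For at least one of $f_0,f_1$, the estimate $\sum\omega_iY_i$ has mean squared error at least $cn^{-4/(D+4)}$ at $x$.*

Proof: Given the inputs, the two biases differ by $m/(4D)$, where $m=\sum\omega_i|X_i-x|^2$. Both variances are at least $\frac34\sum\omega_i^2$. Let $r=n^{-1/(D+4)}$. With probability at least $\frac12$, at most $Cnr^D$ inputs lie within $r$ of $x$. On this event either $m\ge r^2/2$, or those inputs carry half the weight and $\sum\omega_i^2\ge c/(nr^D)=cr^4$. ∎

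Both functions satisfy Proposition 1. For small $\mu_0$ the point $x$ is regular for both, so Corollary 3 applies to them.

## 7 Discussion

For the forests studied here, the infinite sample theory gives the finite sample bias exactly, once the nodes are large enough. It also shows that full strength is not the best choice for bias. Nonnegative weights do not confine a forest to second order accuracy, because the labels can tilt the weights.

Several questions remain. We have no closed form for $\kappa$ and no useful value for $\alpha$. Abrupt boundaries, which Breiman used in his experiment with strength, are not covered. Neither are voting forests, fully grown trees, or forests that optimize the cut point. Our proofs depend on the cut points having a density.

## Appendix I. The Path to a Terminal Node

Fix $x\in\mathcal X$. Constants $C,c$ do not depend on $x$, $h$ or $n$. The exponent $\alpha\le\frac12$ may decrease from one statement to the next. We write $a\lesssim b$ if for every $\iota>0$ there is a $C_\iota$ with $a\le C_\iota h^{-\iota}b$. The symbol $\asymp$ means equality up to constant factors.

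### Coordinates

For $z$ near $x$, describe the node $z+w(z)B$ containing $z$ by the box $B$, which contains the origin. Let $B$ have sides $\ell_j$ and center $\zeta$. Put $H=\sum\ell_j$ and $H_j=H-\ell_j$. Let $\rho$ be the distance from the origin to the nearest face, and $Q(r)=[-r,r]^D$. The *path* is the sequence $B_0,B_1,\dots$ of nodes containing the origin.

Write all integrals over the unit cube. Then $\pi/u$, $(1-\pi)/(1-u)$ and $f_{R^\pm}$ are seen to be $C^3$ in $u$ and in the faces of $R$, degenerate boxes included. Since $f_{R^+}-f_{R^-}$ vanishes when $d_j=0$, the slope $A_j$ is $C^2$.

Now $w_j|a_j|^s$ does not depend on $j$, and $\prod w_j=1/\mu$. So for small $B$, after dividing the scores by a common factor, the rules read

$$\Delta_j=\ell_j^2\,u(1-u)\exp e_j(z,B,u),\qquad\text{split iff }\ |B|\exp e_0(z,B)\ge h^D.$$

The functions $e=(e_0,\dots,e_D)$ are $C^2$ and vanish when $B=\{0\}$. Hence they are Lipschitz, and

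$$|e|\le CH,\qquad |e(z,\cdot)-e(x,\cdot)|\le C|z-x|H.\tag{3}$$

Call $B$ *local* if $H\le2H_0$. The constant $H_0<\frac12$ is chosen so small that on local boxes $e$ and its first two $u$-derivatives are at most $1/100$ in size, and $\log|B|+e_0$ has derivative at least $1/(2\ell_j)$ as either face of side $j$ moves out. Then $\Delta_j/\ell_j^2$ has second $u$-derivative in $[-3,-1]$.

We call $e(z,\cdot)$ a *model*. We also allow the *flat model* $e=0$, which is scale invariant and is defined on boxes of any size.

### Fair rules

A rule is *fair* if:

i) The candidates $U_j$ are independent, with densities at most 2.

ii) The winner's value of $\ell_j^2U_j(1-U_j)$ is at least $1/8$ of the largest.

iii) For a constant $K_0$, boxes with $|B|\ge K_0h^D$ are split and boxes with $|B|<h^D/K_0$ are not.

Every model gives a fair rule. Call $B$ *thin* if some side is shorter than $K_1h$, where $K_1$ is a large constant. A box that is not thin is split.

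**Lemma 1** *Under a fair rule:*

*a) In one step, the position of the cut has density at most $C/H$. The event that side $j$ is cut to length $y$ has density at most $C\min(1/\ell_j,\ y/H_j^2)$.*

*b) With probability at least $c$, a step multiplies $H$ by at most $1-c$.*

*c) The probability that some cut made in a box with $H\ge L$ falls within $r$ of the origin is at most $Cr/L$.*

Proof: Compare the candidate $(j,u)$ with the candidate on the longest other side. It wins with probability at most $C\min(1,\ell_j^2u(1-u)/H_j^2)$, which gives a).

With probability at least $\frac12$, the candidate on the longest side lies in $[\frac18,\frac78]$. Both pieces of the winning side then have length at least $cH$, which gives b).

By b), the path spends a bounded expected number of steps in each dyadic range of $H$. Summing a) over these ranges gives c). ∎

By b), a path from a local box has at most $\log^2(1/h)$ steps, except with probability smaller than every power of $h$. We ignore this event when averaging quantities bounded by powers of $h$. Summing over steps then costs nothing in a bound written with $\lesssim$.

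### Elongated boxes

Put

$$Z(B)=\prod_j\max(1,h/\ell_j),\qquad W(B)=\min\big(Z(B),(1+H/h)^D\big).$$

Three facts follow directly from the definitions:

- $W\le Ch^{-D}$ when $H\le C$.
- $W\asymp Z$ when $|B|\ge ch^D$.
- A terminal box has $H\le ChW$, because its volume is below $K_0h^D$.

If side $j$ is cut to length $y$, then $Z$ is multiplied by $\max(1,b/y)$, where $b=\min(h,\ell_j)$. If $H_j\le h$ and $y<h$, the new $W$ is at most $3^D$. So $W$ is multiplied by at most $C\omega$, where

$$\omega=\max(1,b/y)\ \text{ if }H_j>h,\qquad\omega=1\ \text{ otherwise}.\tag{4}$$

**Lemma 2** *Under a fair rule:*

*a) If all sides of $B_0$ are at least $h$, the terminal box has $\Pr(H>Mh)\le CM^{-7/2}$.*

*b) If $B_0$ is local, $E\max_kW(B_k)^2\lesssim W(B_0)^2$.*

Proof: Take $1<\beta<2$, $\theta=1-\beta/2$, $M$ large and $L=Mh$. Let $Z_k^*$ be the value of $Z$ at the last of $B_0,\dots,B_k$ having $H>L$, or at $B_0$ if there is none.

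A cut on side $j$ can increase $Z^*$ only if $H_j\ge L/2$. By Lemma 1 a), its contribution to the expected relative increase of $(Z^*)^\beta$ is at most

$$C\int_0^b\Big(\frac by\Big)^\beta\ell_j^{-\theta}\Big(\frac y{H_j^2}\Big)^{1-\theta}dy\le C\Big(\frac b{H_j}\Big)^\beta\Big(\frac b{\ell_j}\Big)^\theta\le CM^{-\beta}\Big(\frac LH\Big)^\theta.$$

For the last inequality, treat $\ell_j\ge H/2$ and $H_j\ge H/2$ separately.

Put $\psi_k=1+\lambda\big[2-\min(2,(L/H(B_k))^\theta)\big]$. This never increases. While $H>L$, its expected decrease is at least $c\lambda(L/H)^\theta$, by Lemma 1 b). Take $\lambda=C'M^{-\beta}\le1$ with $C'$ large. Then $(Z_k^*)^\beta\psi_k$ is a supermartingale, and

$$E(Z_\infty^*)^\beta\le Z(B_0)^\beta(1+CM^{-\beta}).$$

A terminal box with $H>Mh$ forces $Z^*_\infty\ge cM$. Markov's inequality for $(Z^*_\infty)^\beta-1$, with $\beta=7/4$, gives a).

For b), fix $M$. Then $\max_kW(B_k)$ is at most $CZ_\infty^*$, and also at most $(1+H(B_0)/h)^D\le Ch^{-D}$. Let $\beta$ approach 2. ∎

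## Appendix II. Couplings

Let $\Lambda_B^e$ be the law of the terminal box divided by $h$, for the path from $B$ under the model $e$. For a signed measure on boxes, let $\|\cdot\|$ be the total variation weighted by $1+H^2$. By Lemma 2, $\|\Lambda_B^e\|\lesssim W(B)^2$ for local $B$.

### Near ties

Let $B^j$ be the box that candidate $j$ would produce, and $B^+$ the box actually produced. Put $v_j=\min(U_j,1-U_j)$ and

$$T_j(\eta)=\Big\{\big|\log\Delta_j-\log\max_{i\ne j}\Delta_i\big|\le\min(\eta,1)\Big\},\qquad\Gamma=\big|\log(|B^+|/h^D)+e_0(B^+)\big|.$$

**Lemma 3** *Let $B$ be local with $|B|\ge h^D/K_0$, and let $h^{10}\le\eta\le1$. Under any model:*

*a) $E[W(B^j)^2;\,T_j(\eta)]\lesssim\eta W(B)^2$.*

*b) $E[W(B^j);\,T_j(\eta/(\ell_j\sqrt{v_j}))]\lesssim(\eta/h)W(B)$.*

*c) $\Pr\big(T_j(\eta/(\ell_jv_j))\big)\lesssim\eta/H$.*

*d) For $q=0,1$, $\ E[W(B^+)^{2-q};\ \Gamma\le\min(C,\eta W(B^+)^q)]\lesssim\eta W(B)^2$.*

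Proof: Let $m_i$ be the maximum of $\log\Delta_i$. By uniform concavity, $\Pr(\log\Delta_i\le\lambda)\asymp\min(1,e^\lambda/\ell_i^2)$, and the density of $\log\Delta_i$ is at most $C(1+|m_i-\lambda|^{-1/2})$ times this. So $\log\max_{i\ne j}\Delta_i$ has density at most

$$C\min(1,e^\lambda/H_j^2)\sum_{i\neq j}\big(1+|m_i-\lambda|^{-1/2}\big).$$

On $\{v/2<v_j\le v\}$ we have $\Delta_j\asymp\ell_j^2v$, and $\log\Delta_j$ has density at most $Cv(1+|m_j-\lambda|^{-1/2})$. On a bounded interval, the convolution of two inverse square roots has at worst a logarithmic singularity. Hence for every $\eta'\ge ch^{10}$,

$$\Pr\big(T_j(\eta'),\ v/2<v_j\le v\big)\lesssim\eta'\,v\min(1,\ell_j^2v/H_j^2).$$

Sum over dyadic $v$. Values below a high power of $h$ are negligible, so it is enough to bound each term. The new side is at least $v\ell_j/2$, and $H\ge ch$. Using (4), and omitting the factors $W(B)$:

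- The term in a) is at most $C\eta(1+I(H_j>h)\,b^2/H_j^2)\le C\eta$.
- The term in b) is at most $C\eta(1/H+I(H_j>h)\,b/H_j^2)\le C\eta/h$.
- The term in c) is at most $C(\eta/\ell_j)\min(1,\ell_j^2/H_j^2)\le C\eta/H$.

For d), fix the side $j$ that is cut. On the event, $|B^+|\asymp h^D$. So the new length and $W(B^+)$ are within constant factors of their values $y_*,W_*$ at any one point of the event. The event confines the new length to two intervals of length $C\eta W_*^qy_*$. By Lemma 1 a) and (4), the expectation is at most

$$C\eta W_*^2\min(y_*/\ell_j,\ y_*^2/H_j^2)\le C\eta W(B)^2.\qquad∎$$

**Lemma 4** *Let $B$ be local and not thin. If two models differ by at most $\eta$ on sub-boxes of $B$, where $h^{10}\le\eta\le\frac12$, then $\|\Lambda_B^e-\Lambda_B^{e'}\|\lesssim\eta$.*

Proof: Give the two paths the same candidates. If they first differ by choosing different winners $i,j$, both $T_i(2\eta)$ and $T_j(2\eta)$ occur. If they first differ by one of them stopping, $\Gamma\le\eta$. After that point, each remaining law has norm $\lesssim W^2$. Apply Lemma 3 a) and d), sum over steps, and use Lemma 2 b). ∎

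### Forgetting the start

**Lemma 5** *Let $h\le r\le r_*$. Suppose all faces of $B$ and $B'$ are at distance at least $r_*$ from the origin, except possibly one face, in the same position for both, at distance at most $r$. Then*

$$\|\Lambda_B^e-\Lambda_{B'}^e\|\le C(r/r_*)^\alpha.$$

*The boxes are local, or of any size if $e$ is flat.*

Proof: We use Doeblin's coupling, and run the paths without stopping. Call the faces other than the common one *free*. Let $\varrho$ be the minimum of $r_*$ and the distances from the origin of all cuts made so far in either path. Abandon the coupling if $\varrho\le K_2r$, with $K_2$ large. Until then the common face survives, and neither path would have stopped.

An attempt starts from the current $\varrho$ and has two parts. First run each path until $H\le\varrho$. By Lemma 1 c), for a large constant $K$, with probability at least $\frac12$ no cut falls within $\varrho/K$ of the origin. All free faces then lie at distances in $[\varrho/K,\varrho]$.

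Next take one step for each free face, in a fixed order. Consider cuts that move this face to a distance in $[\varrho/(4K),\varrho/(2K)]$. All sides stay comparable to $\varrho$. Such a cut wins whenever the other candidates are near enough to their ends, so its position has density at least $c/\varrho$. The laws of the two resulting boxes therefore share a component of mass at least $c$. Couple them to agree on it. Once the boxes agree, so do the terminal boxes.

Each attempt succeeds with conditional probability at least $c$. By Lemma 1 a) and c), each also has $E(\varrho_{\rm old}/\varrho_{\rm new})^{1/2}\le C$. So the chance of not succeeding within $k$ attempts is at most

$$(1-c)^k+C^k(K_2r/r_*)^{1/2}.$$

Take $k$ a small multiple of $\log(r_*/r)$. This proves the bound in total variation. Lemma 2 a) and Hölder's inequality give it in the weighted norm. ∎

By Lemma 5 and scaling, the flat laws $\Lambda^0_{Q(Mh)}$ converge at a power rate as $M\to\infty$. **Define $\Lambda$ to be their limit.** It has the symmetries of the cube and a finite third moment.

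Let $B$ be local with $\rho\ge h$. Replace $B$ by $Q(\sqrt{\rho h})$ using Lemma 5. Then replace $e$ by the flat model using Lemma 4 and (3). This gives

$$\|\Lambda_B^e-\Lambda\|\lesssim(h/\rho)^\alpha.\tag{5}$$

For bounded $\rho/h$, (5) follows directly from Lemma 2 a).

The moments we need are

$$\Lambda(\zeta_j)=0,\qquad\Lambda(\zeta_i\zeta_j)=\kappa\delta_{ij},\qquad\Lambda(\ell_j^2)=12\kappa.\tag{6}$$

Only $\Lambda(\zeta_j^2)=\kappa$ needs more than symmetry. Grow the whole flat tree from $Q(M)$ with $h=1$. Move a point a unit distance from the origin along the $j$th axis. Let $v$ be its $j$th coordinate measured from the center of its terminal box.

The function $v(v^2-\ell_j^2/4)/3$ vanishes at the faces crossed and has derivative $v^2-\ell_j^2/12$. So its increment is the integral of this derivative. Take expectations and let $M\to\infty$. By Lemma 5, the terminal box seen from each point of the segment has limit law $\Lambda$. Third moments converge by Lemma 2 a). Thus $\Lambda(\zeta_j^2-\ell_j^2/12)=0$.

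### Moving the point

The next lemma is the main estimate. What matters is that its exponent exceeds one.

**Lemma 6** *Let $|z-x|\le h$. Let a node be described by $B$ at $x$ and by $B'$ at $z$, with $H(B)\le H_0$ and $\tau=h/\rho(B)$ small. Then*

$$\|\Lambda_B^{e(x,\cdot)}-\Lambda_{B'}^{e(z,\cdot)}\|\lesssim\tau^{1+\alpha}.$$

Proof: Let $\alpha$ be the exponent in (5), $\lambda=\alpha/20$ and $r=\rho(B)$. Put

$$L=r\tau^\lambda,\qquad r_2=r\tau^{0.1},\qquad r_1=r\tau^{0.9}.$$

Corresponding faces of $B$ and $B'$ differ by at most $Ch$. Couple each pair of candidate positions maximally, independently over $j$. Run the paths together while the first has $H\ge L$. Halt if either box becomes thin, or if the two cuts differ. The latter is a *failure*. We show that each outcome contributes $\lesssim\tau^{1+\lambda}$.

a) *No halt.* When $H$ drops below $L$, no original face survives, so the boxes coincide. By (3) and Lemma 4 the contribution is $\lesssim hL\le\tau^{1+\lambda}$.

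b) *A thin box.* To bring side $j$ below $y_j\le K_1h$ takes two cuts within $y_j$ of the origin. By repeated use of Lemma 1 c), this happens for all $j$ in a given set with probability at most $C\prod(y_j/L)^2$. So at the halt $E[Z^\beta;\text{thin}]\le C(h/L)^2$ for every $\beta<2$. The contribution is $\lesssim E[W^2;\text{thin}]\lesssim\tau^{2-2\lambda}$.

c) *The chance of failure.* The $j$th candidates differ with probability at most $Ch/\ell_j$. Given this, one of them wins with probability at most $C\min(1,\ell_j^2/H_j^2)$. The product is at most $Ch/H$. By Lemma 1 a), the same bound holds for a winner lying within a large multiple of $h$ of a face.

In the remaining failures, the winners $i\ne j$ are candidates common to both paths. The log score of $j$ differs between the paths by at most $Ch/(\ell_jv_j)\le\frac12$, and likewise for $i$. If $j$ has the larger of these bounds, $T_j(2Ch/(\ell_jv_j))$ occurs in the first path. By Lemma 3 c), each step fails with conditional probability $\lesssim h/L=\tau^{1-\lambda}$.

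d) *A failure leaving $\rho\ge r_1$ in both paths.* By (5), both remaining laws are at distance $\lesssim\tau^{2\lambda}$ from $\Lambda$. With c), the contribution is $\lesssim\tau^{1+\lambda}$.

e) *A failure leaving $\rho<r_1$ in one path, neither box being thin.* The remaining laws have bounded norm, so only the probability matters. By Lemma 1 c) and part c), failures from a box that already has $\rho<r_2$ have probability $\lesssim(r_2/L)(h/L)=\tau^{1.1-2\lambda}$.

Suppose instead that $\rho\ge r_2$ before the step. Some candidate $j$ must fall within $r_1$ of the origin, which has probability at most $Cr_1/r_2$. Condition on its position. The chance that any pair of candidates differs is then at most $Ch/r_2$.

If no pair differs, each $\Delta_i$ differs between the paths by at most $Ch\ell_i$. So failure requires $|\Delta_i-\Delta_j|\le Ch(\ell_i+\ell_j)$ for some $i\ne j$. Since $\Delta_j\ge cr_2\ell_j$ and $\ell_i\ge r_2$, this implies first that $\Delta_j\le C\ell_i^2$, and then that

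$$|\Delta_i-\Delta_j|\le C(h/r_2)\ell_i^2.$$

By uniform concavity this has probability at most $C\sqrt{h/r_2}$. The total is $\lesssim(r_1/r_2)\sqrt{h/r_2}=\tau^{1.25}$.

Since $\lambda\le1/40$, all the exponents are at least $1+\lambda$. ∎

## Appendix III. Proof of Theorem 1

Use the coordinates at $x$. For a box with $H\le H_0$, let $\Psi(B)$ be the expectation of $\varphi_{R_x}-\varphi(x)$ when the tree is grown from $B$. By Lemma 2, $|\Psi(B)|\lesssim hW(B)$.

**Lemma 7** *If $\tau=h/\rho(B)$ is small, $|\Psi(B)-\kappa h^2\mathcal A\varphi(x)|\lesssim h\tau^{1+\alpha}$.*

Proof: Let $R_z$ have center $m(z)$ and sides $d_j(z)$ in the original coordinates. Move $z$ from $x$ a distance $h$ in direction $j$, ending at $x'$. The function

$$g(z)=\tfrac12\big[d_j(z)^2/4-(m_j(z)-z_j)^2\big]$$

vanishes at the faces crossed and has derivative $m_j(z)-z_j$. So its increment is the integral of this derivative.

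Let $\Lambda_z$ be the law of $(R_z-z)/(hw(z))$, and put $G=(\ell_j^2/4-\zeta_j^2)/2$. Taking expectations gives

$$\int_x^{x'}h\,w_j(z)\Lambda_z(\zeta_j)\,dz_j=h^2\big[w_j(x')^2\Lambda_{x'}(G)-w_j(x)^2\Lambda_x(G)\big].$$

By Lemma 6, replacing every $\Lambda_z$ by $\Lambda_x$ costs $\lesssim h^2\tau^{1+\alpha}$. By (5) and (6), $\Lambda_x(\zeta_j)$ and $\Lambda_x(G)-\kappa$ are $\lesssim\tau^\alpha$ in size. Also $h\le\tau$. Expanding $w_j$ and dividing by $h$,

$$\big|E(m_j(x)-x_j)-\kappa h^2\partial_j(w_j^2)\big|\lesssim h\tau^{1+\alpha}.$$

With derivatives taken at $x$, Taylor's formula gives

$$\varphi_{R_x}-\varphi(x)=\nabla\varphi\cdot(m-x)+\tfrac12(m-x)^T\nabla^2\varphi\,(m-x)+\sum_j\frac{d_j^2}{12}\Big(\frac{\partial_j^2\varphi}2+\frac{\partial_j\varphi\,\partial_jp}p\Big)+O\Big(\sum_jd_j^3\Big).$$

The remainder has mean $O(h^3)$ by Lemma 2 a). Evaluate the quadratic terms by (5) and (6). Within the stated error, the expectation is

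$$\kappa h^2\sum_j\Big[\partial_j(w_j^2)\,\partial_j\varphi+w_j^2\partial_j^2\varphi+w_j^2\,\partial_j\varphi\,\partial_jp/p\Big]=\kappa h^2\mathcal A\varphi.\qquad∎$$

It remains to handle the top of the tree. An early cut passes within $h$ of $x$ with probability of order $h$, and then changes the prediction by order $h$. This is as large as the main term. We show that cuts on opposite sides of $x$ cancel. For use in Appendix IV, the lemma allows small errors in the rule.

**Lemma 8** *Start from the whole cube, with a stopping rule satisfying iii) of fairness. Let $\delta\le h^{c_0}$ for a fixed $c_0>0$. Suppose that while $H>H_0$, the candidates are independent and uniform on intervals covering all but a fraction $\delta$ of the sides, and the winner's score is within $\delta$ of the best. Let $\sigma$ be the first time that $H\le H_0$ or the path stops. Then:*

*a) $\Pr(H(B_\sigma)>H_0)\lesssim h^4$, $\ \Pr(\rho(B_\sigma)\le r)\le Cr$, and $E[W(B_\sigma)^2;\text{thin}]\lesssim h^2$.*

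*b) With $\Psi=0$ when $H>H_0$, $\ E\Psi(B_\sigma)=\kappa h^2\mathcal A\varphi(x)+O(h^{2+\alpha})$.*

Proof: a) Let $\rho_1,\dots,\rho_{2D}$ be the distances from the origin to the faces. For $5/6\le\theta<1$ and a small constant $\eta$, put

$$N(B)=\prod_i\max(1,\eta/\rho_i)^\theta.$$

If candidate $j$ always won, the expected relative increase of $N$ would be at most $C\min(\eta,\ell_j)/\ell_j$. This is at most $C\sqrt\eta$ when $\ell_j\ge\sqrt\eta$. When $\ell_j<\sqrt\eta$, candidate $j$ can win only if the longest side scores below $C\eta+\delta$. That event is independent of $U_j$, and by Condition A has probability at most $C(\eta+\delta)^\gamma$. So the expected relative increase tends to zero with $\eta$ and $\delta$.

Again by Condition A, with probability at least $\frac12$ the longest side scores at least $c$. Since $\Delta_j\le C\ell_j^2u(1-u)$, the winning cut then reduces $H$ by a fixed amount. Hence for small $\eta$, each step multiplies the conditional mean of $N\exp(H)$ by at most $1-c$. So $\sigma$ has exponential tails, and

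$$E\sum_{k\le\sigma}N(B_k)\le C.\tag{7}$$

Let $\ell$ be the shortest side. Both faces of a side lie within its length of the origin. Therefore, for every set $J$ of sides,

$$N\ge c\prod_{j\in J}\ell_j^{-2\theta},\qquad N\ge c(\rho\ell)^{-\theta},\qquad N\ge c\,\ell^{-1}\rho^{-1/3}.\tag{8}$$

The last bound follows from a weighted geometric mean of $N\ge c\ell^{-2\theta}$ and $N\ge c\rho^{-\theta}$.

A stopped box has $N\ge ch^{-2\theta D}$. A thin box has $Z^{2\theta}\le Ch^{2\theta}N$. A step cuts within $r$ of the origin with probability at most $Cr/\ell$. Now a) follows from (7), with $\theta$ near 1.

b) Put $r_*=h^{1/2}$ and $r=h^{1-\epsilon}$, with $\epsilon<\frac14$ to be chosen. Below, $c$ does not depend on $\epsilon$.

For $|t|\le r$, cut $Q(r_*)$ at position $t$ in direction $j$, keep the part containing the origin, and run the flat model. Let $\psi_j(t)$ be the expectation of $\sum_iw_i(x)\partial_i\varphi(x)\zeta_i$ at the terminal box. Then $|\psi_j|\le Ch$. Reflection through the origin shows that $\psi_j$ is odd. Let $V$ be the sum of $\psi_j(t)$ over all cuts $(j,t)$ with $|t|\le r$ made before time $\sigma$.

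*First: $EV$ is small.* Consider a box with $\rho\ge h^{\epsilon_1}$, where $\epsilon_1$ is small. The slope is Lipschitz in $u$, so the score is uniformly Hölder in $u$. As the $j$th candidate ranges over $[-r,r]$, its score therefore varies by at most $h^c$. Whether it wins is then decided by the other candidates alone, unless one of their scores falls in an interval of length $h^c+2\delta$.

By Condition A, if $\epsilon_1$ is small enough, the density of the cut on $[-r,r]$ is constant to within a positive power of $h$. A constant density contributes nothing, since $\psi_j$ is odd. By (7) and (8), boxes with $\rho<h^{\epsilon_1}$ contribute at most $Chr\,h^{\epsilon_1/3}$. Thus

$$|EV|\le Crh^{1+c}.$$

*Second: $\Psi(B_\sigma)-\kappa h^2\mathcal A\varphi-V$ is small in mean.* By a), we may ignore $\{H(B_\sigma)>H_0\}$. There are three cases.

If no cut falls within $r$ of the origin, then $V=0$. By Lemma 7 and a), the contribution is

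$$\lesssim hE[(h/\rho)^{1+\alpha};\ \rho>r]\le Ch^{2+\alpha\epsilon}.$$

Suppose one cut $(j,t)$ falls within $r$, and no other within $r_*$. This has probability at most $Cr$. Replace $B_\sigma$ by the cut cube using Lemma 5, and the model by the flat one using Lemma 4. Then expand $\varphi$ to first order. This gives $|\Psi(B_\sigma)-\psi_j(t)|\lesssim h^{1+c}$, so the contribution is $\lesssim rh^{1+c}$.

Finally, suppose one cut falls within $r$ and another within $r_*$. Considering both orders, the probability is at most

$$CE\sum_{k<\sigma}\Big[\frac r\ell\,I(\rho\le r_*)+\Big(\frac{r_*}\ell\Big)^\theta I(\rho\le r)\Big]\le Crr_*^{1/3}+C(rr_*)^\theta,$$

by (7) and (8). Here $|\Psi|+|V|\lesssim hW$, and $W=1$ unless the box is thin. By a), the contribution is $\lesssim rh^{7/6}+h^3$.

Taking $\epsilon<\min(c,1/6)$ proves b). ∎

Theorem 1 ii) is Lemma 8 b) with $\delta=0$, since the exceptional event in a) contributes $\lesssim h^4$. Theorem 1 i) follows from Lemma 8 a) and (5). ∎

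## Appendix IV. Proof of Theorem 3

We may replace $\xi$ by $\max(\xi,h^3)$. Let $P_n$ be the empirical distribution. Apply Bernstein's inequality to the boxes with corners on a grid of mesh $1/n$, and enclose any other box between two of these. With probability at least $1-1/n$, for all boxes $R$ and for $g=1$ and $g=Y$,

$$|P_n(gI_R)-P(gI_R)|\le C\Big(\sqrt{P(R)\log n/n}+\log n/n\Big).\tag{9}$$

Fix such a training set. From here on only the cuts are random, and all bounds are uniform in $x$.

a) *The sample rule is accurate.* By (9), the stopping rule satisfies iii) of fairness. Let $P(R)\ge ch^D$. For a part of $R$ with relative mass $\pi$, (9) shows that $\sqrt\pi$ is estimated within $C\xi$. The mean of $f$ on that part is estimated within $C\min(1,\xi/\sqrt\pi)$. An empty part has $\pi\le C\xi^2$, so the candidates cover all but a fraction $C\xi^2$ of each side.

Write $\sqrt{\Delta_j}=S_0^{1-s}S_1^s$, where

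$$S_0=d_j\sqrt{\pi(1-\pi)},\qquad S_1=2\sqrt{\pi(1-\pi)}\,|f_{R^+}-f_{R^-}|.$$

Both factors are bounded and are estimated within $C\xi$. So every score is estimated within $C\xi^c$, and Lemma 8 applies to the top of the sample tree.

On local boxes $S_0\asymp S_1$, so $\sqrt{\Delta_j}$ itself is estimated within $C\xi$. Also on local boxes, the slopes at $u=\frac12$ are estimated within $C\xi/\ell_j$. So under either stopping rule, $\log\mu$ is estimated within $C\min(1,(\xi/h)W)$.

b) *The terminal means are accurate.* By (9), the mean response in a terminal box $B$ differs from $f_{R_x}$ by at most $C\xi(h^D/|B|)^{1/2}$. Each step multiplies the volume by a factor between $\min_jv_j$ and $1-\min_jv_j$. The inverse square root of this factor has bounded mean. The path spends a bounded expected time in each dyadic range of volume, and no box of volume below $h^D/K_0$ is split. Summing over ranges gives $E|B|^{-1/2}\le Ch^{-D/2}$. So replacing the mean response by $f_{R_x}$ costs $C\xi$.

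c) *The rule below $B_\sigma$ can be made fair.* Call a step weak if every true $\sqrt{\Delta_j}$ is below a large multiple of $\xi$. This has probability at most $C\xi^2/H^2$. At weak steps, replace the sample winner by the true winner among the same candidates. The first replacement changes $f_{R_x}$ by at most $CH$, so the total cost is $\lesssim\xi^2/h\le\xi$. By a), the modified rule is fair.

d) *The modified path follows the population path.* Start both at $B_\sigma$. If $B_\sigma$ is thin or has $H>H_0$, the cost is $\lesssim h^3$ by Lemmas 2 and 8. Otherwise couple their candidates. These differ with probability at most $C\xi^2$ per step, at total cost $\lesssim\xi^2$.

When the paths first separate, Lemma 2 b) bounds the expected remaining error of each by $\lesssim hW$. They can separate in two ways.

If they choose different winners, then $T_j(C\xi/(\ell_j\sqrt{v_j}))$ occurs for each of the two winners $j$. By Lemma 3 b), the cost at step $k$ is $\lesssim\xi W(B_k)$.

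If only one of them stops, then $\Gamma\le C\min(1,(\xi/h)W(B^+))$. By Lemma 3 d) with $q=1$, the cost is $\lesssim\xi W(B_k)^2$.

By Lemmas 2 b) and 8 a), the sum over steps has expectation $\lesssim\xi$.

Taking $\varphi=f$, we have shown that $|F_n(x)-f(x)-E\Psi(B_\sigma)|\lesssim\xi$. Lemma 8 b) completes the proof. ∎

## Appendix V. Proof of Proposition 1

Fix $j$. For a box $B$ in the other variables, let $p_B(t)$ be the average of $p$ over $B$, and $m_B(t)$ the conditional mean in the statement. These functions extend holomorphically to a fixed neighborhood of $[0,1]$. They depend continuously on $B$, which ranges over a compact set. No $m_B$ is constant, so by compactness there is a $k$ with

$$\sum_{i=1}^k|m_B^{(i)}(t)|\ge c\qquad\text{for all }B,t.$$

For a side $[t,t+d]$ put

$$M=\sum_{i=1}^k|m_B^{(i)}(t)|d^i\ge cd^k,\qquad g(u)=\frac{m_B(t+du)-m_B(t)}M.$$

By Taylor's formula, $g$ and $p_B(t+du)$ are uniformly bounded on a fixed complex neighborhood of $[0,1]$. Also $\sum_{i=1}^k|g^{(i)}(0)|=1$. So these functions form a normal family, and no limit of the $g$'s is constant.

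Let $g_-(u)$ and $g_+(u)$ be the averages of $g$ below and above $u$, weighted by $p_B(t+d\,\cdot)$. They agree for all $u$ only if $g$ is constant. Choose an integer $q\ge1$ with $qs$ an integer. Then the functions

$$\Phi(u)=\Big(\frac{\Delta_j}{d^{2-2s}M^{2s}}\Big)^q=\big(\pi(1-\pi)\big)^q\big(2(g_+-g_-)\big)^{2qs}$$

also form a normal family. Each limit vanishes at zero without vanishing identically. By compactness there is a $k'$ such that $[0,1]$ splits into boundedly many intervals, on each of which $|\Phi^{(i)}|\ge c$ for some $1\le i\le k'$.

The sublevel set estimate (see Carbery et al.[1999]) says that if $|\Phi^{(i)}|\ge1$ on an interval, the set where $|\Phi|\le\eta$ has measure at most $C_i\eta^{1/i}$. Applied to $\Phi$ minus a constant, it gives $\Pr(\Phi(U)\in J)\le C|J|^{1/k'}$ for every interval $J$. The $q$th power is Lipschitz on bounded sets, and $d^{2-2s}M^{2s}\ge cd^{2+2k}$. Condition A follows with $\gamma=1/k'$ and $\nu=2+2k$. ∎
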